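# A Classification of Nonmonotonic Probabilistic Logics under Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz constructed probabilistic versions of System $Z$ and of lexicographic entailment that lie between entailment under coherence and model-theoretic probabilistic entailment. We ask which logics for conditional constraints are forced by general principles. Here a logic selects, for every g-coherent knowledge base over a finite set of worlds, a nonempty set of the full conditional probabilities that satisfy it. We prove that exactly four such selections obey set-valued forms of the principles of Renaming, Obstinacy, Irrelevant Information, and Relativization. They are entailment under coherence, probabilistic System $Z$, and the refinements of the latter by maximum entropy and by Maximin. No continuity, stochastic independence, or preference order is assumed. Under these principles, System $Z$ is the only nonmonotonic logic between the two standard formalisms, and every logic reduces on classical defaults to System $P$ or System $Z$. We also classify the logics that satisfy Obstinacy, Irrelevant Information, and invariance under splitting worlds. They form a Boolean lattice of the size of the continuum, with coherence at the bottom and System $Z$ at the top.

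## 1 Introduction

There are two standard ways of reasoning from interval bounds on conditional probabilities. Model-theoretic probabilistic logic uses all probability distributions that respect the bounds. It gives no useful answer when the conditioning event is forced to have probability zero. Probabilistic logic under coherence [3, 4] handles such events, but it does not even pass a property from a class to an unexceptional subclass.

Lukasiewicz [13, 14] showed that there is room between the two. He extended Pearl's System $Z$ [18], which is equivalent to rational closure [12], and lexicographic entailment to conditional constraints, and verified a list of desirable properties. He also proposed to look for further formalisms, and to combine them with a selection technique such as maximum entropy. This leaves open whether these logics are a few choices among many, or whether some of them are unavoidable.

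For ordinary distributions, questions of this kind have a long history. Shore and Johnson [19] and Paris and Vencovská [17, 16] gave axioms for maximum entropy; see [20] for a recent treatment based on preorders. The theorem of Paris and Vencovská concerns rules that select one distribution, and its principles include continuity and a form of independence. Hawes [8] introduced the Maximin rule, tested it against their principles, and characterized it by means of partial linearity. Jaeger studied the representation independence of nonmonotonic logics [10] and set-valued versions of the principles [11]. Halpern and Koller [7] proved that inference procedures invariant under all conservative extensions are essentially logical entailment. Hill and Paris [9] obtained rational closure by maximizing entropy over infinitesimal probabilities. To our knowledge, no classification is known for logics that must answer queries conditioned on zero events.

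We give such a classification. Throughout, sets of worlds and knowledge bases are finite, and the postulates concern the sets of models that a logic selects. Our contributions are the following.

- Exactly four logics satisfy Renaming, Obstinacy, Irrelevant Information, and Relativization, and none of these postulates is redundant. The postulates mention neither ranks nor entropy.
- Two of the four logics select a single model. They combine System $Z$ with maximum entropy and with Maximin.
- Under the four postulates, probabilistic System $Z$ is the only nonmonotonic logic that stays within model-theoretic entailment. It is also the only nonmonotonic one that is representation independent.
- Under the four postulates, reasoning with classical defaults is either System $P$ or System $Z$. In particular, inheritance blocking cannot be avoided.
- If Renaming is strengthened to invariance under splitting worlds and Relativization is dropped, then the possible logics are indexed by the sets of positive integers. System $Z$ is the strongest of them, and the only one with Rational Monotonicity.

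Section 2 fixes the setting. Section 3 presents the postulates and the classification. Section 4 derives its consequences and describes the lattice, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Probabilistic Knowledge Bases

Let $W$ be a finite nonempty set of *worlds*. In the terms of [13], these are the truth assignments that satisfy the logical constraints. *Events* are subsets of $W$. A *conditional constraint* $(A|B)[l,u]$ consists of events $A$ and $B\neq\emptyset$ and reals $l,u\in[0,1]$. We call $B$ its *condition*. A *knowledge base* $K$ on $W$ is a finite set of conditional constraints, and $\emptyset_W$ is the empty one.

A probability distribution $p$ on $W$ *satisfies* $(A|B)[l,u]$ iff $p(B)=0$ or $p(A|B)\in[l,u]$. The distributions satisfying $K$ form a compact convex set $M(K)$. The constraints satisfied by all of them are the *logical consequences* of $K$. We write $\delta_x$ for the point mass at $x$ and $\mathbf u$ for the uniform distribution.

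**Example 2.1** We extend an example from [13]. The worlds are the truth assignments to *bird*, *penguin*, *fly*, *legs*, and *swim* in which penguins are birds, and
$$K=\{(\mathit{legs}|\mathit{bird})[1,1],\ (\mathit{fly}|\mathit{bird})[1,1],\ (\mathit{fly}|\mathit{penguin})[0,0.05],\ (\mathit{swim}|\mathit{penguin})[0.9,1]\}.$$
Every member of $M(K)$ gives *penguin* probability zero. $\Box$

### 2.2 Probabilistic Logic under Coherence

Let $p_0,p_1,\ldots$ be distributions whose supports cover $W$. Then $\mu=\langle p_0,p_1,\ldots\rangle$, or $\langle p_j\rangle$ for short, is defined for $B\ne\emptyset$ by
$$\mu(A|B)=p_j(A|B),\quad\text{where $j$ is least with } p_j(B)>0 .$$
These functions are exactly the full conditional probabilities on $W$ [4]. We call them *states*.

A state has a unique representation $\langle\mu_0,\ldots,\mu_{h-1}\rangle$ with pairwise disjoint supports. The $\mu_j$ are its *layers*, and the *rank* $r_\mu(x)$ is the index of the layer whose support contains $x$. In general, a *ranking* is a map from $W$ onto some $\{0,\ldots,h-1\}$. A state with one layer is *positive*, and is identified with that layer.

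A state $\mu$ is a *model* of $K$ iff $\mu(A|B)\in[l,u]$ for all $(A|B)[l,u]\in K$. The set of models is $\mathrm{Mod}(K)$. Since the coherent assessments are the restrictions of full conditional probabilities, $K$ is *g-coherent* iff it has a model, and its *g-coherent consequences* are the constraints true in all its models [3, 4]. Every state $\nu$ is the only model of a knowledge base $[\nu]$ that lists its values.

A state can be restricted to any nonempty event. For a surjection $f\colon W\to V$, its *image* is $f\mu=\langle f\mu_j\rangle$. Marginals are images under projections. For $K$ on $V$, the knowledge base $f^{-1}K$ arises by replacing every event by its preimage.

Knowledge bases $K_1$ on $W_1$ and $K_2$ on $W_2$ can be combined in two ways.

- The *product* $K_1\otimes K_2$ on $W_1\times W_2$ requires the two marginals to satisfy $K_1$ and $K_2$. This is the union of knowledge bases over disjoint vocabularies.
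- For disjoint $W_1,W_2$ and $c\in[0,1]$, the *sum* $K_1\oplus_cK_2$ on $W_1\cup W_2$ is $K_1\cup K_2\cup\{(W_1|W_1\cup W_2)[c,c]\}$.

Both are g-coherent when $K_1$ and $K_2$ are (Appendix A).

### 2.3 System Z

Let $K$ be g-coherent, and put $U_0=\emptyset$. For $j\geq0$, let $M_j$ be the set of distributions that satisfy those constraints in $K$ whose condition is disjoint from $U_j$. Let $U_{j+1}$ be the union of the supports of the members of $M_j$.

In the notation of [13], $M_j$ is the set of distributions with $\kappa^z\le j$. Thus, by [13, Lemma 3.6], $(A|B)[l,u]$ is a *$z$-consequence* of $K$ iff all members of $M_j$ satisfy it, where $j$ is least with $B\cap U_{j+1}\neq\emptyset$. The next lemma restates this in terms of states.

**Lemma 2.2** *Let $K$ be g-coherent.*

*(a) The map $z_K(x)=\min\{j\mid x\in U_{j+1}\}$ is a ranking of $W$, and $U_j=\{z_K<j\}$.*

*(b) Every model $\mu$ has $r_\mu\ge z_K$, and $\mu(U_{j+1}\,|\,W\setminus U_j)=1$ whenever $U_j\ne W$.*

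*(c) The models with $r_\mu=z_K$, called $z$-models, exist. They are the states $\langle p_j\rangle$ in which each $p_j$ lies in $M_j$ and has support $U_{j+1}$.*

*(d) A constraint is a $z$-consequence of $K$ iff it holds in all $z$-models.*

## 3 Nonmonotonic Probabilistic Logics

### 3.1 Postulates

A *logic* $F$ assigns to every g-coherent knowledge base $K$, on every finite set of worlds, a nonempty set $F(K)\subseteq\mathrm{Mod}(K)$ of *selected* models. We say that $K$ *entails* a constraint under $F$ iff all selected models satisfy it. Since single states are definable, giving $F(K)$ is the same as giving the Boolean combinations of constraints that hold in all selected models.

The following postulates are versions for states of four principles of Paris and Vencovská [17, 16]; compare [11]. In them, $K$, $K_1$, and $K_2$ are g-coherent.

*Renaming (Ren).* For every bijection $f$ between sets of worlds, $F(fK)=fF(K)$.

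*Obstinacy (Obs).* If $F(K)\cap\mathrm{Mod}(K')\neq\emptyset$, then $F(K\cup K')=F(K)\cap\mathrm{Mod}(K')$.

*Irrelevant Information (II).* The marginals on $W_1$ of the members of $F(K_1\otimes K_2)$ form the set $F(K_1)$.

*Relativization (Rel).* For all $c\in[0,1]$, the restrictions to $W_1$ of the members of $F(K_1\oplus_cK_2)$ form the set $F(K_1)$.

*Obs* says that information compatible with the present conclusions is simply added to them. It is Arrow's choice axiom [1]. *II* says that knowledge in a separate vocabulary has no effect. *Rel* says that conclusions within one case depend neither on the probability of that case nor on knowledge about the opposite case. It includes $c=0$, in keeping with the view that conditioning on zero events is meaningful.

### 3.2 Four Logics

Entailment under coherence is given by $F_g(K)=\mathrm{Mod}(K)$. The other three logics apply a rule to each of the sets $M_j$. For a nonempty compact convex set $M$ of distributions, we define:

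- $R_z(M)$ consists of all members of $M$ with the largest support.
- $R_{me}(M)$ consists of the member of $M$ with maximum entropy.
- $R_{mm}(M)$ consists of the member of $M$ whose values, sorted increasingly, form the lexicographically greatest list. This is the Maximin rule [8].

The last two members are unique and have the largest support. For $\rho\in\{z,me,mm\}$, let
$$F_\rho(K)=\{\langle p_0,p_1,\ldots\rangle\mid p_j\in R_\rho(M_j)\text{ for all }j\}.$$
By Lemma 2.2, $F_z(K)$ is the set of $z$-models, and entailment under $F_z$ is $z$-entailment. Each of $F_{me}$ and $F_{mm}$ selects one $z$-model.

**Example 3.1** In Example 2.1, $U_1$ consists of the non-birds and the flying non-penguin birds with legs. The set $M_1$ is defined by the two constraints on penguins, and $U_2=W$. The tight conclusions are:

| Query | $F_g$ | $F_z$ | $F_{me}$ | $F_{mm}$ |
|---|---|---|---|---|
| *fly* given *bird* ∧ *swim* | $[0,1]$ | $1$ | $1$ | $1$ |
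| *legs* given *penguin* | $[0,1]$ | $[0,1]$ | $0.5$ | $0.5$ |
| *swim* ∧ ¬*fly* given *penguin* | $[0.85,1]$ | $[0.85,1]$ | $0.855$ | $0.875$ |

Hence the four logics are distinct. $\Box$

### 3.3 Classification

Our main result says that this list is complete.

**Theorem 3.2** *A logic satisfies Ren, Obs, II, and Rel iff it is one of $F_g$, $F_z$, $F_{me}$, and $F_{mm}$.*

The proof first asks which probabilities the logic allows for one of two worlds when nothing is known. The only possible answers are $[0,1]$, $(0,1)$, and $\{1/2\}$. The first forces coherence, and the second forces System $Z$. In the third case, we let the logic reason about many coins, each known only to show heads with probability at least $t$. Its answers form an exchangeable sequence. The behavior of the de Finetti measures near $1/2$ then decides between maximum entropy and Maximin, for all knowledge bases at once.

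All four postulates are needed.

**Theorem 3.3** *For each of Ren, Obs, II, and Rel, some logic violates it and satisfies the other three.*

## 4 Properties

### 4.1 General Nonmonotonic Properties

A logic is *nonmonotonic* iff some entailed constraint is lost in a g-coherent extension of the knowledge base. It is *representation independent* iff, for all surjections $f$, the knowledge base $K$ entails $C$ exactly when $f^{-1}K$ entails $f^{-1}C$ (compare [7, 10]). As in [13], *Rational Monotonicity (RM)* requires that if $(A|B)[1,1]$ is entailed and $(W\setminus E\,|\,B)[1,1]$ is not, then $(A|B\cap E)[1,1]$ is entailed.

Theorem 3.2 yields the following characterizations of $z$-entailment.

**Theorem 4.1** *For a logic $F$ that satisfies Ren, Obs, II, and Rel, the following are equivalent:*

*(a) $F=F_z$.*

*(b) $F$ is nonmonotonic, and every entailed constraint is a logical consequence.*

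*(c) $F$ is nonmonotonic and representation independent.*

*(d) $F$ satisfies RM and selects more than one model for some knowledge base.*

### 4.2 Relationship between Probabilistic Formalisms

Without *Rel*, there are further logics between coherence and System $Z$. We describe all those that satisfy *Obs*, *II*, and the following strengthening of *Ren*. It says that splitting worlds into cases of positive conditional probability does not affect selection.

*Refinement (Rfn).* Let $f\colon W'\to W$ be a surjection, and let the state $\pi$ on $W'$ have a positive restriction to each fiber of $f$. Then $\pi\in F(f^{-1}K)$ iff $f\pi\in F(K)$.

For $S\subseteq\{1,2,\ldots\}$, define
$$F_S(K)=\{\mu\in\mathrm{Mod}(K)\mid \{r_\mu<s\}=U_s\text{ for all }s\in S\}.$$
Informally, for each $s\in S$, every world that can have rank below $s$ must have rank below $s$. The empty set gives $F_g$, and the full set gives $F_z$.

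**Theorem 4.2** *A logic satisfies Obs, II, and Rfn iff it equals $F_S$ for some $S\subseteq\{1,2,\ldots\}$. Moreover:*

*(a) Entailment under $F_S$ implies entailment under $F_{S'}$ iff $S\subseteq S'$.*

*(b) $F_S$ satisfies RM iff $F_S=F_z$.*

### 4.3 Relationship to Classical Formalisms

A *default* is a constraint $(A|B)[1,1]$. On defaults, the four logics collapse to two.

**Theorem 4.3** *Let $F$ satisfy Ren, Obs, II, and Rel. If $F\neq F_g$, then every g-coherent $K$ entails the same defaults under $F$ as under $F_z$. Hence, for g-coherent knowledge bases of defaults and default conclusions, $F$ is either System $P$ or System $Z$.*

From the first three constraints of Example 2.1, lexicographic entailment infers $(\mathit{legs}|\mathit{penguin})[1,1]$, while g-coherent entailment and $z$-entailment do not [13, Examples 2.3, 3.5, and 3.7]. Thus every logic that passes this property to the exceptional subclass violates one of the four postulates.

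## 5 Summary and Outlook

Over finite sets of worlds, four principles on the selection of full conditional probabilities leave exactly four logics. System $Z$, maximum entropy, and Maximin all arise from the same list. Under these principles, only two selection techniques can be combined with System $Z$ to give point values, which answers in this setting a question raised at the end of [13]. A second list of principles yields a Boolean lattice between coherence and System $Z$.

We have not determined what happens when the postulates are imposed only on tight intervals, or when *Obs* is weakened to cumulativity. It would also be useful to find a weakening of the postulates that admits inheritance to exceptional subclasses and still permits a classification.

## Appendix A: Proofs for Section 2

We record three elementary facts.

**(F1)** If $\mu\in\mathrm{Mod}(K)$ and $p\in M(K)$, then $\mu_0\in M(K)$ and $\langle p,\mu_0,\mu_1,\ldots\rangle\in\mathrm{Mod}(K)$. If $\nu$ is another model with equally many layers, then $\langle(\mu_j+\nu_j)/2\rangle$ is a model, because each of its conditionals is a convex combination of those of $\mu$ and $\nu$.

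**(F2)** A state $\mu$ with positive restrictions to all fibers of $f$ is determined by $f\mu$ and these restrictions. Indeed, $\mu_j$ is their mixture with weights $(f\mu)_j$.

**(F3)** Let $\bar\mu_j$ be the average of the layers of $\mu$ of index at most $j$. For states $\mu$ on $W_1$ and $\nu$ on $W_2$, the state $\langle\bar\mu_j\times\bar\nu_j\rangle$ has marginals $\mu,\nu$ and ranking $\max(r_\mu,r_\nu)$. The state $\langle c\mu_0+(1-c)\nu_0,\mu_0,\mu_1,\ldots,\nu_0,\nu_1,\ldots\rangle$ has restrictions $\mu,\nu$ and gives $W_1$ probability $c$.

**Proof of Lemma 2.2.** Point masses on $U_j$ belong to $M_j$, so the sets $U_j$ and $M_j$ increase. Let $\mu$ be a model. If $U_j\neq W$, then $\mu(\cdot\,|\,W\setminus U_j)$ belongs to $M_j$, so its support lies in $U_{j+1}\setminus U_j$. This gives (a) and the second claim in (b). If $\{r_\mu<j\}\subseteq U_j$, then the layer $\mu_j$, if it exists, belongs to $M_j$. Hence $\{r_\mu<j+1\}\subseteq U_{j+1}$, and induction completes (b).

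By convexity, $M_j$ has members $p_j$ with support $U_{j+1}$. For any such choice, $\langle p_j\rangle$ has ranking $z_K$. It evaluates a condition $B$ by $p_j$ only if $B\cap U_j=\emptyset$, so it is a model. Conversely, a $z$-model $\mu$ equals $\langle\bar\mu_j\rangle$, and $\bar\mu_j\in M_j$. This proves (c).

Finally, if some $p\in M_j$ violates a constraint, then so does a nearby member of $M_j$ with support $U_{j+1}$. Together with (c), this gives (d). $\Box$

We also need the following identities, in which superscripts refer to $K_1$ and $K_2$. They follow by induction on $j$.

**(F4)** For $K_1\otimes K_2$, we have $U_j=U_j^1\times U_j^2$, and $M_j$ consists of the distributions with marginals in $M^1_j$ and $M^2_j$. Thus $z_{K_1\otimes K_2}=\max(z_{K_1},z_{K_2})$. For $f^{-1}K$, the sets $U_j$ and $M_j$ are the preimages of those for $K$.

## Appendix B: Proofs for Section 3

### B.1 The Four Logics Satisfy the Postulates

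For distributions $p\neq q$, call a world $x$ a *source* if $q(x)<p(x)$, and a *sink* if $q(x)>p(x)$. Call $p\in M$ *fair* iff there is no $q\in M$ with a sink $y$ such that $p(y)<p(x)$ for all sources $x$. This is max-min fairness [2]. The next lemma is known, and we include its short proof.

**Lemma B.1** *A nonempty compact convex set $M$ of distributions has a unique Maximin member. It is the only fair member, and it has the largest support.*

**Proof.** A Maximin member exists by compactness. If two distributions agree outside a set, and one has a strictly greater minimum on that set, then its sorted list is greater. So if $q$ shows that $p$ is not fair, then $p+\varepsilon(q-p)$ is better than $p$ for small $\varepsilon>0$. Thus Maximin members are fair.

Let $q$ be a Maximin member, and let $p\neq q$ be in $M$. Let $a$ be the least value that $p$ or $q$ takes on the set where they differ. The midpoint of $p$ and $q$ exceeds $a$ on this set, so $q$ does not take the value $a$ there. Hence $a=p(y)$ for a sink $y$, and every source has $p(x)>q(x)>a$. So $p$ is not fair. Finally, a sink with $p(y)=0$ always refutes fairness. $\Box$

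Each rule $R\in\{R_z,R_{me},R_{mm}\}$ commutes with bijections and has the following properties.

**(R1)** If $M'\subseteq M$ and $R(M)\cap M'\neq\emptyset$, then $R(M')=R(M)\cap M'$.

**(R2)** If $M$ consists of all distributions with marginals in $M^1$ and $M^2$, then the first marginals of $R(M)$ form $R(M^1)$.

**(R3)** Let $M=\{cp+(1-c)p'\mid p\in M^1,\ p'\in M^2,\ c\in I\}$ on a disjoint union $W_1\cup W_2$, where $I$ is $[0,1]$ or a single point of $(0,1]$. Then the members of $R(M)$ give $W_1$ positive probability, and their conditionals on $W_1$ form $R(M^1)$.

Property (R1) holds because each rule optimizes a fixed criterion. For $R_z$, the other two are immediate. For $R_{me}$, (R2) holds because the entropy of a joint distribution is at most the sum of the marginal entropies, with equality for products, and (R3) follows from the grouping rule. For $R_{mm}$, (R3) holds because a refutation of fairness within $W_1$ is also one in $M$.

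To prove (R2) for $R_{mm}$, let $\pi\in M$ have first marginal $p$, and suppose that $q$ and $y$ show that $p$ is not fair. For each source $x$, choose $v_x$ with $\pi(x,v_x)>\pi(y,v_x)$. Remove the mass $\varepsilon(p(x)-q(x))$ from $(x,v_x)$, and divide it among the worlds $(x',v_x)$, for sinks $x'$, in proportion to $q(x')-p(x')$. For small $\varepsilon>0$, the result is in $M$: its first marginal is $p+\varepsilon(q-p)$, and its second is unchanged. The least probable of the worlds $(y,v_x)$ gains mass, and it is less probable than every world that loses mass. So $\pi$ is not fair.

**Proof of Theorem 3.2, "if".** For $F_g$, the postulates follow from (F3). For the other three logics, *Ren* is clear, and *II* follows from (F4) and (R2).

For *Obs*, let $M_j'$ consist of the members of $M_j$ that satisfy the constraints in $K'$ whose condition is disjoint from $U_j$. A selected state $\langle p_j\rangle$ satisfies $K'$ iff $p_j\in M'_j$ for all $j$. If one such state exists, then $M_j'$ and $M_j$ have the same largest support. By induction, the construction of Section 2.3 for $K\cup K'$ therefore yields the sets $U_j$ and $M_j'$. Now apply (R1).

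For *Rel*, consider $K_1\oplus_cK_2$. The constraint on the probability of $W_1$ is used only in $M_0$. If $c>0$, then $M_0$ has the form in (R3) with parts $M_0^1,M_0^2$ and $I=\{c\}$. If $c=0$, then its members vanish on $W_1$. For $j\ge1$, induction shows that $M_j$ has the form in (R3) with $I=[0,1]$ and parts
$$(M^1_j,M^2_j)\ \text{ if }0<c<1,\qquad (M^1_j,M^2_{j-1})\ \text{ if }c=1,\qquad (M^1_{j-1},M^2_j)\ \text{ if }c=0.$$
The restriction of $\langle p_j\rangle$ to $W_1$ is given by the conditionals of those $p_j$ with $p_j(W_1)>0$. So (R3) gives *Rel*. $\Box$

### B.2 Three Cases

In B.2 to B.4, $F$ satisfies the four postulates.

**Lemma B.2** *(a) $F(K)$ depends only on $\mathrm{Mod}(K)$.*

*(b) If $\mu\in F(K)\cap\mathrm{Mod}(K')$ and $\nu\in F(K')\cap\mathrm{Mod}(K)$, then $\mu\in F(K')$ and $\nu\in F(K)$.*

*(c) If $\mu\in F(K)$, $\sigma$ is an involution of $W$, and $\sigma\mu\in\mathrm{Mod}(K)$, then $\sigma\mu\in F(K)$.*

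**Proof.** For (a) and (b), compute $F(K\cup K')$ by *Obs* in both ways. These two parts use no other postulate. For (c), apply *Ren* and (b) with $K'=\sigma K$. $\Box$

Let $f\colon W\to V$ be a surjection, let $\nu$ be a state on $V$, and let $K_v$ be g-coherent on the fiber $f^{-1}(v)$. We write $\nu*(K_v)$ for the knowledge base $f^{-1}[\nu]\cup\bigcup_vK_v$. Sums are the case $|V|=2$.

**Lemma B.3** *The tuples of restrictions to the fibers of the members of $F(\nu*(K_v))$ form the set $\prod_vF(K_v)$.*

**Proof.** For a sum, *Rel* gives one inclusion. Conversely, let $\mu^i\in F(K_i)$. By *Rel* and *Obs*, $F(K_1\oplus_c[\mu^2])\subseteq F(K_1\oplus_cK_2)$. By *Rel* again, the smaller set has a member with restriction $\mu^1$.

For larger $V$, choose $v$ with $c=\nu_0(v)>0$. The state $\nu$ is determined by $c$ and its restriction $\nu'$ to $V\setminus\{v\}$. So the knowledge base has the same models as $K_v\oplus_c(\nu'*(K_{v'})_{v'\ne v})$, and induction applies. $\Box$

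Put $D(W)=F(\emptyset_W)$ and $T=\{\mu_0(1)\mid\mu\in D(\{0,1\})\}$.

**Lemma B.4** *Let $\mu\in D(W)$ and $\emptyset\neq E\subsetneq W$.*

*(a) The restriction of $\mu$ to $E$ is in $D(E)$.*

*(b) Any members of $D(E)$ and $D(W\setminus E)$ are the restrictions of some $\mu'\in D(W)$ with $\mu'_0(E)=\mu_0(E)$.*

*(c) $\mathbf u\in D(W)$, and $T$ is $[0,1]$, $(0,1)$, or $\{1/2\}$.*

**Proof.** With $c=\mu_0(E)$, *Obs* gives $\mu\in F(\emptyset_E\oplus_c\emptyset_{W\setminus E})\subseteq D(W)$. So (a) and (b) follow from Lemma B.3.

For (c), let $\mu,\mu'\in D(W)$ and $0<c<1$. The product $\emptyset_W\otimes[(c,1-c)]$ is also a sum of two copies of $\emptyset_W$. It therefore has a selected model with restrictions $\mu$ and $\mu'$. By *II*, its marginal is in $D(W)$, and this marginal has first layer $c\mu_0+(1-c)\mu_0'$. Thus the first layers of $D(W)$ form a convex set, which is invariant under permutations by *Ren*. Hence $\mathbf u\in D(W)$, and $T$ is an interval symmetric about $1/2$.

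By (a) and (b), the set of first layers is closed under the following *move*: redivide the total mass of two worlds in the ratio $a:(1-a)$, where $a\in T$. Suppose that $a\in T\cap(1/2,1)$. On three worlds, two moves lead from $\mathbf u$ to
$$\tfrac13\,(1,\ 2a,\ 2-2a)\quad\text{and then to}\quad\tfrac13\,\bigl(a(1+2a),\ (1-a)(1+2a),\ 2-2a\bigr).$$
Restricting to the first and third worlds gives a member of $T$ with odds $(a+\frac12)\cdot a/(1-a)$. Iteration makes the odds unbounded, so $(0,1)\subseteq T$. $\Box$

### B.3 Coherence and System Z

Every distribution can be reached from $\mathbf u$ by finitely many redivisions. Indeed, transfer mass from a world above its target to one below its target, until one of the two is correct, and repeat. If the target is positive, only ratios with $0<a<1$ occur.

**Lemma B.5** *If $T=[0,1]$, then $F=F_g$. If $T=(0,1)$, then $F=F_z$.*

**Proof.** In both cases, $D(W)$ contains all positive states.

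Let $T=[0,1]$. Then every distribution is the first layer of a member of $D(W)$. We show by induction on $|W|$ that $D(W)$ contains every state $\mu$. We may assume that the support $E$ of $\mu_0$ is not $W$. The restrictions of $\mu$ to $E$ and $W\setminus E$ are in $D(E)$ and $D(W\setminus E)$, and together with $\mu_0(E)=1$ they determine $\mu$. So $\mu\in D(W)$ by Lemma B.4(b). Now *Obs* gives $F(K)=\mathrm{Mod}(K)$.

Let $T=(0,1)$. By Lemma B.4(a), applied to pairs of worlds, $D(W)$ contains only positive states. For a ranking $r$ with $h$ values, put
$$\chi_h=\langle\delta_0,\ldots,\delta_{h-1}\rangle,\qquad C_r=r^{-1}[\chi_h].$$
The models of $C_r$ are the states with $\mu(\{r=j\}\,|\,\{r\ge j\})=1$ for all $j<h$. By Lemma B.3 and (F2), $F(C_r)$ is the set of all states with ranking $r$. By Lemma 2.2, $\mathrm{Mod}(K)\subseteq\mathrm{Mod}(C_{z_K})$, and $K$ has a model with ranking $z_K$. So *Obs* shows that $F(K)$ is the set of $z$-models. $\Box$

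### B.4 Maximum Entropy and Maximin

Now let $T=\{1/2\}$. Then $D(W)=\{\mathbf u\}$ by Lemma B.4(a). Write $\mu\times\mathbf u$ for $\langle\mu_j\times\mathbf u\rangle$. For $1/2<t<1$, let $K_t$ be the knowledge base $\{(\{1\}|\{0,1\})[t,1]\}$ on $\{0,1\}$.

**Lemma B.6** *(a) $F(K\otimes\emptyset_V)=\{\mu\times\mathbf u\mid\mu\in F(K)\}$.*

*(b) An involution that preserves $\mathrm{Mod}(K)$ fixes every member of $F(K)$.*

*(c) The only member of $F(K_t)$ gives the world $1$ probability $t$.*

**Proof.** By *Obs*, a selected model of $K\otimes\emptyset_V$ with marginal $\mu$ is selected for $[\mu]\otimes\emptyset_V$. By Lemma B.3 and (F2), it equals $\mu\times\mathbf u$. So (a) follows from *II*.

Let $\mu\in F(K)$, let $\sigma$ be an involution with $\sigma\mu\neq\mu$, and let $m\ge2$. Let $\tau$ act on $W\times\{1,\ldots,m\}$ as $\sigma$ on the last copy of $W$ and as the identity elsewhere. By (a), $\tau(\mu\times\mathbf u)$ is not selected for $K\otimes\emptyset$. By Lemma B.2(c), it is not even a model. Hence its marginal
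$$\bigl\langle\,((m-1)\mu_j+\sigma\mu_j)/m\,\bigr\rangle$$
is not a model of $K$. With $m=2$ and (F1), this proves (b). For $K=K_t$, the transposition $\sigma$, and large $m$, it excludes $\mu_0(1)>t$, which proves (c). $\Box$

The next lemma says that in a selected model, mass cannot be moved only from more probable to less probable worlds.

**Lemma B.7** *Let $\mu\in F(K)$ and $p=\mu_0$. Let $d=\sum_{i=1}^ma_i(\delta_{y_i}-\delta_{x_i})$, where $m\geq1$, $a_i>0$, and $p(x_i)>p(y_i)$. Then $p+\varepsilon d\notin M(K)$ for all $\varepsilon>0$.*

**Proof.** Suppose otherwise. By convexity, we may take $\varepsilon$ so small that
$$t_i=\frac{p(x_i)-m\varepsilon a_i}{p(x_i)+p(y_i)}\in(1/2,1)\quad\text{for all }i.$$
The state $\pi=\mu\times\mathbf u$ on $W\times\{1,\ldots,m\}$ is selected for $K\otimes\emptyset$. Let $f$ collapse each pair $\{(x_i,i),(y_i,i)\}$ to a point and be injective otherwise. Let $K'$ prescribe the image $f\pi$, and a copy of $K_{t_i}$ on the $i$-th pair, with $(x_i,i)$ in the role of $1$. Then $\pi$ is a model of $K'$.

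By Lemmas B.3 and B.6(c) and (F2), the only selected model of $K'$ is $\pi'=\langle p',\pi_0,\pi_1,\ldots\rangle$, where $p'$ arises from $\pi_0$ by moving $\varepsilon a_i$ from $(x_i,i)$ to $(y_i,i)$ for each $i$. The marginal of $\pi'$ is $\langle p+\varepsilon d,\mu_0,\mu_1,\ldots\rangle$. So $\pi'$ is a model of $K\otimes\emptyset$ by (F1). Lemma B.2(b) now gives $\pi\in F(K')$, although $\pi\neq\pi'$. $\Box$

We next build an auxiliary knowledge base through which other changes of $p$ can be routed as such transfers. This resembles the use of catalysts in majorization theory [15].

Let $K_t^n$ be the $n$-fold product of $K_t$, on $\{0,1\}^n$. By *II*, we can choose one selected model for each $n$ so that each is the marginal of the next. By Lemma B.6(b), their first layers are invariant under permutations of the coordinates. De Finetti's theorem [6, Section VII.4] says that such a consistent exchangeable family is a mixture of Bernoulli sequences. That is, there is a probability measure $\xi_t$ on $[0,1]$ such that each sequence of length $n$ with $k$ ones has probability
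$$w_{n,k}=\int\theta^k(1-\theta)^{n-k}\,d\xi_t(\theta).$$
The mean of $\xi_t$ is $t$, by Lemma B.6(c).

Moving mass from a sequence to one obtained by changing a $0$ into a $1$ preserves $K_t^n$. So $w_{n,k}\le w_{n,k+1}$ by Lemma B.7. In particular, $w_{n,0}\leq2^{-n}$ for all $n$, which forces $\xi_t$ to be concentrated on $[1/2,1]$. Since $t<1$, all $w_{n,k}$ are positive.

**Lemma B.8** *Let $\mu\in F(K)$, $p=\mu_0$, and $q\in M(K)$ with $q\neq p$. Fix $t$, $n$, and $\lambda>0$. Assign a number $k(x)\in\{0,\ldots,n\}$ to every source and sink, such that $\lambda w_{n,k(x)}<p(x)$ for sources and $\lambda w_{n,k(x)}>p(x)$ for sinks. Then*
$$\Delta:=\sum_x(p(x)-q(x))\,k(x)<0 .$$

**Proof.** Let $c=1/(1+\lambda)$. By Lemma B.3, $K\oplus_cK_t^n$ has a selected model whose first layer has the values $cp(x)$ on $W$ and $c\lambda w_{n,k}$ on $\{0,1\}^n$.

From each source $x$, move the mass $\varepsilon(p(x)-q(x))$ in equal shares to the sequences with $k(x)$ ones. To each sink $x$, move the mass $\varepsilon(q(x)-p(x))$ in equal shares from the sequences with $k(x)$ ones. Every transfer goes from a more probable to a less probable world, and both parts keep their total mass.

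For small $\varepsilon>0$, the result is a distribution. Its conditional on $W$ is $p+(\varepsilon/c)(q-p)\in M(K)$. In the other part, the mass of the sequences with a $1$ in any given position changes by $\varepsilon\Delta/n$. So if $\Delta\geq0$, the result satisfies $K\oplus_cK_t^n$, contrary to Lemma B.7. $\Box$

The following dichotomy is reminiscent of the one between utilitarian and leximin rules in social choice [5].

**Lemma B.9** *There is $\rho\in\{me,mm\}$ such that $\mu_0\in R_\rho(M(K))$ for all g-coherent $K$ and all $\mu\in F(K)$.*

**Proof.** We distinguish two cases, which do not depend on $K$. Let $\mu\in F(K)$ and $p=\mu_0$.

*Case 1: for every $\eta>0$, the support of some $\xi_t$ meets $(\frac12,\frac12+\eta)$.*

Suppose that $p$ differs from the member $q$ of $M(K)$ with maximum entropy $H$. Let $\tilde p$ arise from $p$ by replacing its zero values by a small positive number. We can arrange that
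$$\Gamma:=\sum_x(p(x)-q(x))\log\tilde p(x)>0 .$$
Indeed, if some sink has $p(x)=0$, this holds once the number is small enough. Otherwise $\Gamma\ge H(q)-H(p)>0$ by Gibbs' inequality.

Choose $t$ and a point $\theta\in(1/2,1)$ in the support of $\xi_t$ with $\ell:=\log(\theta/(1-\theta))<\Gamma/2$. For a source $x$, let $j(x)$ be the greatest integer with $j(x)\ell<\log\tilde p(x)$. For a sink, let it be the least integer with $j(x)\ell>\log\tilde p(x)$. Then
$$\ell\sum_x(p(x)-q(x))\,j(x)\ \ge\ \Gamma-2\ell\ >\ 0. \tag{1}$$

Put $k_n=\lfloor\theta n\rfloor$. We claim that for every fixed integer $j$,
$$w_{n,k_n+j}/w_{n,k_n}\to e^{j\ell}\qquad(n\to\infty). \tag{2}$$
Let $J=|j|$, and normalize the measure $\vartheta^{k_n-J}(1-\vartheta)^{n-k_n-J}\,d\xi_t(\vartheta)$. The $n$-th root of this density converges uniformly on $[0,1]$ to $\vartheta^\theta(1-\vartheta)^{1-\theta}$, whose unique maximum is at the support point $\theta$. So the normalized measures converge weakly to the point mass at $\theta$. The quotient in (2) is the quotient of their integrals of $\vartheta^{J+j}(1-\vartheta)^{J-j}$ and $\vartheta^J(1-\vartheta)^J$. This proves (2).

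For large $n$, the choices $\lambda=1/w_{n,k_n}$ and $k(x)=k_n+j(x)$ therefore meet the assumptions of Lemma B.8. But $\Delta>0$ by (1), a contradiction. Thus $\rho=me$ works.

*Case 2: for some $\eta\in(0,\frac12)$, no $\xi_t$ has a support point in $(\frac12,\frac12+\eta)$.*

Fix $t$ in this interval. Then $\xi_t$ has an atom of mass $a\in(0,1)$ at $1/2$, and its remainder $\xi'$ lives on $[\frac12+\eta,1]$. Thus
$$2^nw_{n,k}=a+b_{n,k},\qquad b_{n,k}=\int(2\theta)^k(2-2\theta)^{n-k}\,d\xi'(\theta).$$
With $\gamma=(1+2\eta)/(1-2\eta)>1$, we have
$$b_{n,k}\le(1-4\eta^2)^{n/2}\ \text{ for }k\le n/2,\qquad b_{n,k+1}\ge\gamma\, b_{n,k},\qquad b_{n,n}\to\infty. \tag{3}$$

Suppose that $q$ and a sink $y$ show that $p$ is not fair in $M(K)$. Let $\beta$ be the least value of $p$ on the sources. Choose $\lambda_0$ with $p(y)<\lambda_0a<\beta$, and put $\lambda=2^n\lambda_0$.

For large $n$, let $k'$ be the greatest $k$ with $\lambda w_{n,k}<\beta$. By (3), $\lfloor n/2\rfloor\le k'<n$. Moreover, $b_{n,k'+1}\ge\beta/\lambda_0-a>0$. By (3) again, there is a constant $N$ such that, for all large $n$, the number $k''=\min(n,k'+N)$ satisfies $\lambda w_{n,k''}>1$.

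Assign $k'$ to all sources, $0$ to $y$, and $k''$ to all other sinks. This meets the assumptions of Lemma B.8. But
$$\Delta=\sum_x(p(x)-q(x))(k(x)-k')\ \ge\ (q(y)-p(y))\,k'-N,$$
which is positive for large $n$, a contradiction. So $p$ is fair, and $\rho=mm$ works by Lemma B.1. $\Box$

**Proof of Theorem 3.2, "only if".** By Lemmas B.4 and B.5, only the case $T=\{1/2\}$ remains. Take $\rho$ from Lemma B.9. We show $F(K)=F_\rho(K)$ by induction on $|W|$.

All members of both sets have the same first layer $p$. If its support $E$ is $W$, we are done. Otherwise let $K'$, on $W\setminus E$, consist of the constraints $(A\cap B|B)[l,u]$ with $(A|B)[l,u]\in K$ and $B\cap E=\emptyset$. Regard $p$ as a state on $E$. The models of $K$ with first layer $p$ are exactly the models of $[p]\oplus_1K'$. By *Obs* and *Rel*,
$$F(K)=\{\langle p,\nu_0,\nu_1,\ldots\rangle\mid\nu\in F(K')\}.$$
The same identity holds for $F_\rho$, which also satisfies the postulates. By induction, $F(K')=F_\rho(K')$. $\Box$

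### B.5 Independence of the Postulates

**Proof of Theorem 3.3.** For rules that select only members of largest support, the argument in B.1 derives *Obs*, *II*, and *Rel* separately from (R1), (R2), and (R3).

*Ren.* Give all possible worlds positive weights $\omega$, not all equal, with $\omega((x,y))=\omega(x)\omega(y)$ for ordered pairs. The rule that minimizes $\sum_xp(x)\log(p(x)/\omega(x))$ satisfies (R1)–(R3), by the arguments for entropy. From an empty knowledge base it selects the distribution proportional to $\omega$, so it violates *Ren*.

*Obs.* The logic $K\mapsto F_{me}(K)\cup F_{mm}(K)$ inherits the other three postulates. It selects exactly two models in Example 3.1, so it violates *Obs* by Theorem 3.2.

*II.* The rule that maximizes $\sum_x\sqrt{p(x)}$ commutes with bijections, selects the largest support, and satisfies (R1) and (R3). For $p=(1/4,3/4)$, the members of $M([p]\otimes[p])$ have the form $(a,\frac14-a,\frac14-a,\frac12+a)$. Entropy selects $a=1/16$, and Maximin selects $a=1/8$. Differentiation shows that the present rule selects a value strictly between them. So it violates *II* by Theorem 3.2.

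*Rel.* By Theorem 4.2, proved independently below, $F_{\{1\}}$ satisfies *Ren*, *Obs*, and *II*, and lies strictly between $F_g$ and $F_z$. So it violates *Rel*. $\Box$

## Appendix C: Proofs for Section 4

**Proof of Theorem 4.1.** We check the four logics. The logic $F_g$ is monotonic and violates *RM* [13, Example 4.3]. The logics $F_{me}$ and $F_{mm}$ are single-valued. From $\emptyset_W$ they infer the probability $1/|W|$ for each world, so they violate (b) and (c) as well.

The logic $F_z$ selects several models in Example 3.1. It is nonmonotonic, satisfies *RM*, and stays within logical entailment [13, Example 3.5, Theorems 4.2 and 4.7]. It is representation independent by (F4). $\Box$

**Proof of Theorem 4.2.** We first check that $F_S$ satisfies the postulates. If $\mu\in F_S(K)\cap\mathrm{Mod}(K')$, then $z_K\le z_{K\cup K'}\le r_\mu$ by Lemma 2.2. So $K$ and $K\cup K'$ have the same sets $U_s$ for $s\in S$, which gives *Obs*. In the situation of *Rfn*, we have $r_\pi=r_{f\pi}\circ f$, so (F4) applies. For *II*, taking a marginal does not raise ranks, so by (F4) the marginals of selected models are selected. Conversely, (F3) combines selected models of $K_1$ and $K_2$ into a selected model of the product.

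Now let $F$ satisfy *Obs*, *II*, and *Rfn*. We use the knowledge bases $C_r$ from the proof of Lemma B.5.

*Step 1: reduction to rankings.* By *Rfn* applied to $[\chi_h]$, every state with ranking $r$ belongs to $F(C_r)$. So Lemma B.2(b) shows that, for $\mu,\nu\in\mathrm{Mod}(K)$ with $\mu\in\mathrm{Mod}(C_{r_\nu})$,
$$\mu\in F(K)\quad\text{iff}\quad\nu\in F(K)\text{ and }\mu\in F(C_{r_\nu}). \tag{4}$$
Hence selection among the models of $K$ depends only on their rankings. Together with Lemma 2.2(b), (4) also shows that all $z$-models are selected, and that
$$F(K)=\mathrm{Mod}(K)\cap F(C_{z_K}).$$

It remains to determine $F(C_e)$ for each ranking $e$. A state with ranking $r$ is a model of $C_e$ iff the numbers
$$t_j=\min\{r(x)\mid e(x)=j\}$$
increase strictly with $j$. In this case $t_0=0$ and $r\ge e$, so $z_{C_e}=e$. We may thus treat $\mathrm{Mod}(C_e)$ and $F(C_e)$ as sets of rankings.

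*Step 2: definition of $S$.* An *$s$-step* is a pair $(r,r')$ of rankings in which $r'$ arises from $r$ by lowering a nonempty set of worlds from $s$ to $s-1$. Then $r\in\mathrm{Mod}(C_{r'})$. Call the step *free* iff $r\in F(C_{r'})$.

Let $h\geq s$ be the number of values of $r'$. The map $x\mapsto(r(x),r'(x))$ has the image $\{(j,j)\mid j<h\}\cup\{(s,s-1)\}$. By *Rfn*, freeness therefore depends only on $s$ and $h$.

It does not depend on $h$ either. Take an $s$-step $(r,r')$ with $h=s$, a state $\mu$ with ranking $r$, and any $n\ge s$. Put
$$K=C_{r'}\otimes[\chi_n],\qquad K'=[\mu]\otimes[\chi_n],$$
so that $\mathrm{Mod}(K')\subseteq\mathrm{Mod}(K)$. By (F4), $(z_{K'},z_K)$ is an $s$-step in which $z_K$ has $n$ values. Let $\pi$ be a $z$-model of $K'$. By (4), this step is free iff $\pi\in F(K)$.

If $\pi\in F(K)$, then $\mu\in F(C_{r'})$ by *II*. Conversely, if $\mu\in F(C_{r'})$, then $F(K)$ meets $\mathrm{Mod}(K')$ by *II*, and so $\pi\in F(K')\subseteq F(K)$ by *Obs*. Hence the two steps are both free or both not free. Let $S$ be the set of all $s$ whose steps are not free.

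*Step 3: $F=F_S$.* We show for $r\in\mathrm{Mod}(C_e)$ that
$$r\in F(C_e)\quad\text{iff}\quad\{r<i\}=\{e<i\}\text{ for all }i\in S. \tag{5}$$
We use induction, over all sets of worlds at once, on
$$\Phi=\sum_jt_j+\max\{r(x)\mid r(x)>e(x)\},$$
where $\max\emptyset=0$. If $r=e$, both sides of (5) hold. Otherwise duplicate every world. This changes neither $\Phi$ nor, by *Rfn*, either side of (5). We construct an $s$-step $(r,r')$ with $r'\in\mathrm{Mod}(C_e)$ and smaller $\Phi$.

- If $t_j>t_{j-1}+1$ for some $j$, put $s=t_j$, and lower one world with $e=j$ and $r=s$. Its duplicate keeps the value $s$. The number $t_j$ drops by one, and the last term of $\Phi$ does not increase.
- Otherwise $t_j=j$ for all $j$. Let $s$ be the last term of $\Phi$, and lower all worlds with $r(x)=s>e(x)$. No gap arises: a world of rank above $s$ has $r=e$, and then $t_s=s$ supplies a world that stays at $s$. The $t_j$ are unchanged, and the last term drops.

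By (4), $r\in F(C_e)$ iff $r'\in F(C_e)$ and $s\notin S$. On the other hand, $\{r<s\}\subsetneq\{r'<s\}\subseteq\{e<s\}$, while $\{r<i\}=\{r'<i\}$ for $i\neq s$. So the right side of (5) holds for $r$ iff it holds for $r'$ and $s\notin S$. This completes the induction.

*Step 4: (a) and (b).* If $S\subseteq S'$, then $F_{S'}(K)\subseteq F_S(K)$. For the converse, fix $s\geq1$. Let the ranking $e$ have two worlds $x,x'$ of value $s-1$, one world $y$ of value $s$, and one world of each value below $s-1$.

If $s\in S$, then $C_e$ entails $(\{x\}|\{x,y\})[1,1]$ under $F_S$. If $s\notin S$, it does not, since raising $x$ to rank $s$ gives a selected ranking. This proves (a).

In either case, $C_e$ entails $(\{x,x'\}|\{x,x',y\})[1,1]$ and does not entail $(\{x'\}|\{x,x',y\})[1,1]$. So *RM* fails when $s\notin S$. Since $F_z$ satisfies *RM*, (b) follows. $\Box$

**Proof of Theorem 4.3.** By Theorem 3.2, if $F\neq F_g$, then all selected models of $K$ have ranking $z_K$. Whether a state satisfies a default depends only on its ranking. This gives the first claim. The second follows because, on knowledge bases of defaults, g-coherent entailment of defaults is System $P$ [3], and $z$-entailment of defaults is System $Z$ [13, Theorems 4.11 and 4.12]. $\Box$
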